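# Optimal Caches Have a Margin: Minimax Rates for Continuous Semantic Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic cache answers a Large Language Model (LLM) query with the stored response of a nearby query whenever the mismatch is cheaper than a fresh call. When queries fill a $p$-dimensional space and serving costs are unknown, the best known suboptimality after $n$ samples is $\tilde O(n^{-1/(p+2)})$. We prove that on convex sets and on smooth manifolds such as the sphere, the true exponent is twice as large. The reason is structural: for every cost function, a cache that cannot be improved by re-centering its entries leaves few queries nearly tied between the cache and the LLM. The margin condition that nonparametric learning usually assumes is therefore a theorem here. For Lipschitz costs and a fixed cache size, we determine the minimax offline suboptimality, $\tilde\Theta(n^{-2/(p+2)})$ for $p\ge2$, and the minimax regret, $\tilde\Theta(T^{p/(p+2)})$ for $p\ge4$. The online algorithm changes its cache $O(\log\log T)$ times. In contrast, a system whose cache is frozen must suffer regret $\tilde\Omega(T^{(p+1)/(p+2)})$. Learning the cache and the router together is thus strictly easier than learning the router alone.

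## CCS Concepts

• **Theory of computation → Online learning theory**; **Caching and paging algorithms**.

## 1 Introduction

An LLM operator with a semantic cache makes two decisions: which $k$ responses to store, and which arriving queries to send to the LLM anyway. Both depend on serving costs, which are noisy and are seen only when the LLM is called. Atalar et al. [1] posed this problem over a continuous embedding space and attacked it with an $\epsilon$-net and kernel regression.

Their guarantees are limited by a discretization error of order $\epsilon$. Offline, they obtain suboptimality $\tilde O(n^{-1/(d_e+2)})$ in embedding dimension $d_e$. A follow-up [2] replaces $d_e$ by the intrinsic dimension $p$. Online, [1] obtains $\tilde O(\sqrt T)$ regret when boundedly many centers cover the queries at a vanishing radius, and quotes $T^{(d_e+1)/(d_e+2)}$ for a uniformly filled space. Neither the offline nor the online rate comes with a lower bound. This leaves a basic **research question**: *how fast can a semantic cache be learned when queries really are continuous?*

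The exponent $1/(p+2)$ looks unavoidable. It is the rate at which a Lipschitz cost can be estimated, and we show that it is optimal for routing with a given cache. However, the hard instances need a large mass of queries for which the two options nearly tie, and *an optimized cache never has this property*. Moving an entry slightly makes the cache cheaper for some of the tied queries, while the others fall back to the LLM at no loss. This is a first-order gain at a second-order price. We turn this observation into **matching upper and lower bounds for continuous semantic caching**.

### 1.1 Related Work

**Learning-Based Semantic Caching.** Liu et al. [13] treat a finite query set. The closest works are [1] and [2], which assume that the cost lies in a reproducing kernel Hilbert space (RKHS). The latter also handles conversations and an unknown reuse risk, which we do not consider, and has $\tilde O(\sqrt T)$ regret when states recur. Both bound the discretization error to first order.

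**Margin Conditions.** Under an *assumed* margin condition, fast rates are known for plug-in classifiers [3] and bandits with covariates [16, 18]. Our binned router, and the bump prior in our online lower bound, follow these works. Margin conditions are also assumed in quantization [12]. There it is classical that the Voronoi boundaries of an optimal codebook carry no mass [10], and that boundary mass enters the Hessian of the distortion [17]. Theorem 3.1 is a quantitative relative of these facts, for the boundary between the cache and an arbitrary cost function. The idea that stability depletes near-ties also underlies the Coulomb gap in physics [7].

**Techniques We Borrow.** We use Lloyd's re-centering step [14], multilevel Monte Carlo for nested expectations [9], doubly logarithmic stage schedules [5], and moment-matching priors [4, 11].

### 1.2 Our Contributions

**(1) A Margin Theorem** (Section 3). At an optimal cache, the queries within $\Delta$ of a tie have mass $O(\Delta)$, whatever the cost function. An approximate version holds at caches that polynomial-time local search can reach. We also show that an $\epsilon$-net need only cost $O(\epsilon^2)$.

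**(2) The Offline Minimax Rate** (Section 4). We achieve suboptimality $\tilde O(n^{-2/(p+2)})$ and prove a matching lower bound. This reduces the sample complexity in [2] to its square root. The exponent in the number of *cost observations* needed to choose the cache does not depend on the dimension.

**(3) The Online Minimax Regret** (Section 5). For $p\ge4$ we achieve regret $\tilde O(T^{p/(p+2)})$, counting exploration, routing errors and switching. No algorithm does better, even if it sees every cost and may switch as often as it likes.

**(4) A Separation** (Section 5). The exponent falls back to $1/(p+2)$ if the cache is frozen, or if it is pinned by an atom that our assumptions exclude.

All proofs are in Appendix A.

## 2 System Model

### 2.1 LLM Serving System

**Queries and Costs.** Queries lie in a compact set $\mathcal X\subset\mathbb R^{d_e}$ with the Euclidean distance. The pairs $(x_t,C_t)$ are i.i.d., with $x_t\sim\mu$, realized cost $C_t\in[0,1]$, and $\mathbb E[C_t\mid x_t]=c(x_t)$. Both $\mu$ and $c$ are unknown. Serving $x$ with the response of $u$ has a known mismatch cost $\phi(\|x-u\|)$.

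*Assumption 1 (Costs).* The function $c$ is $L$-Lipschitz with values in $[\underline c,1]$, where $\underline c>0$. The function $\phi$ is $C^2$ on $[0,\infty)$, with $\phi(0)=0$ and $\phi'>0$ on $(0,\infty)$.

Functions in the RBF RKHS of [1] are Lipschitz. The assumption covers the linear mismatch $\zeta r$ of [1] and the cosine mismatch $\zeta r^2$. We do not clip $\phi$ at 1, since $c\le1$ and clipping would change none of our results.

*Assumption 2 (Query Space).* For some $p\ge2$, the set $\mathcal X$ is either convex of dimension $p$, or a smooth $p$-dimensional submanifold without boundary whose reach $\tau$ satisfies $\phi(2\tau)>1$. In the convex case we set $\tau=\infty$.

The reach is the largest $\tau$ such that every point at distance less than $\tau$ from $\mathcal X$ has a unique nearest point in $\mathcal X$. On the unit sphere $\tau=1$, and the condition says that antipodal queries should not share a response.

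*Assumption 3 (Arrivals).* As in [1], $\mu(B(x,r))\ge c_0r^p$ for all $x\in\mathcal X$ and $r\le1$. In addition, for $X\sim\mu$,
$$\Lambda:=1+\phi'(0)\sup_{u_1,\dots,u_k\in\mathcal X}\mathbb E\Big[\frac1{\min_j\|X-u_j\|}\Big]<\infty .$$

If $\phi'(0)=0$, as for the cosine mismatch, we set $\Lambda=1$ and the second condition is void. Otherwise it follows from $\mu(B(x,r))\le c_1r^p$, which bounds the expectation by $\int_0^\infty\min\{1,kc_1s^{-p}\}\,ds\le2(kc_1)^{1/p}$.

**Notation.** Let $L_\phi$ be the maximum of $\phi'$ on $[0,\operatorname{diam}\mathcal X]$. In upper bounds, the constants $K$ and those hidden in $O(\cdot)$ and $\lesssim$ depend only on $\phi,L,\underline c,c_0,p,\tau$ and $\operatorname{diam}\mathcal X$. The algorithms know these parameters but not $\mathcal X$. In lower bounds, constants may also depend on $\mathcal X$ and $k$. A tilde hides logarithmic factors.

### 2.2 Semantic Caching

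A cache is either empty or a tuple $M=(u_1,\dots,u_k)\in\mathcal X^k$, with repetitions allowed. Put $d(x,M)=\min_j\|x-u_j\|$ and $\phi_M(x)=\phi(d(x,M))$, with $\phi_\emptyset=\infty$. The loss of [1] is
$$\mathcal L(M)=\mathbb E\min\{c(X),\phi_M(X)\},\qquad \mathcal L^*=\min_{M\in\mathcal X^k}\mathcal L(M).$$

This loss presumes perfect routing. If instead the queries in $R\subseteq\mathcal X$ go to the LLM, the *deployed loss* is
$$\mathcal L(M,R)=\mathbb E\big[c(X)\mathbf 1\{X\in R\}+\phi_M(X)\mathbf 1\{X\notin R\}\big]\ge\mathcal L(M).$$
Misrouting $x$ costs an extra $|g_M(x)|$, where $g_M:=c-\phi_M$ is the *gap*. Our algorithms cache only queries they have seen, but they compete with $\mathcal L^*$.

## 3 Structure of Optimal Caches with Known Parameters

We will apply our structural results to estimated costs as well as true ones. So let $Y\in[0,1]$ be any random variable jointly distributed with $X\sim\mu$, and put $\mathcal L_Y(M)=\mathbb E\min\{Y,\phi_M(X)\}$.

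Let $V_1,\dots,V_k$ be the Voronoi regions of $M$, with ties going to the lowest index. For $M'=(u'_1,\dots,u'_k)$ define
$$G_Y(M,M')=\sum_{j=1}^k\mathbb E\big[\min\{Y,\phi(\|X-u'_j\|)\}\,\mathbf 1\{X\in V_j\}\big].$$
This is the loss after moving the entries while keeping the old assignment. Hence $G_Y(M,M)=\mathcal L_Y(M)$ and $G_Y(M,M')\ge\mathcal L_Y(M')$.

We call $M$ **$\eta$-stable for $Y$** if $G_Y(M,M')\ge\mathcal L_Y(M)-\eta$ for all $M'\in\mathcal X^k$. Every cache within $\eta$ of the minimum of $\mathcal L_Y$ is $\eta$-stable, but a stable cache can be far from optimal.

**Theorem 3.1 (Stable Caches Have a Margin).** *If $M$ is $\eta$-stable for $Y$, then for every $\Delta>0$,*
$$\Pr\big(|Y-\phi_M(X)|\le\Delta,\ Y\ge\underline c/2\big)\lesssim\Lambda\Delta+\eta/\Delta .$$
*In particular, every optimal cache satisfies $\mu(|g_M|\le\Delta)\lesssim\Lambda\Delta$.*

The proof uses neither the continuity of $c$ nor the lower mass bound. One consequence is that, at an optimal cache, any cost estimate with uniform error $\Delta$ routes with excess loss $O(\Lambda\Delta^2)$.

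The next two lemmas show that both uses of a net, restricting the candidates and pooling the costs, have only second-order effects.

**Lemma 3.2 (Restricting the Candidates).** *Suppose every point of $\mathcal X$ is within $2\epsilon$ of a finite set $\mathcal S\subseteq\mathcal X$. Then for all $M$ and $Y$,*
$$\min_{M'\in\mathcal S^k}G_Y(M,M')\le\min_{M'\in\mathcal X^k}G_Y(M,M')+O(\Lambda\epsilon^2).$$
*In particular, $\min_{M\in\mathcal S^k}\mathcal L(M)\le\mathcal L^*+O(\Lambda\epsilon^2)$.*

**Lemma 3.3 (Pooling the Costs).** *Partition $\mathcal X$ into finitely many cells of diameter at most $4\epsilon$. Suppose that*
$$\mathbb E[(Y-c(X))\mathbf 1\{X\in Z\}]=0\ \text{ for each cell }Z,\qquad\Pr\big(|Y-c(X)|>(4L+1)\epsilon\big)\le\epsilon^2 .$$
*If $M$ is $O(\Lambda\epsilon^2)$-stable for $Y$ or for $c(X)$, then $|\mathcal L_Y(M)-\mathcal L(M)|\lesssim\Lambda\epsilon^2$ and*
$$\mu(|g_M|\le\Delta)\lesssim\Lambda\Delta\quad\text{for all }\Delta\ge\epsilon. \tag{1}$$

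**Comparison to First-Order Discretization.** Lemma 3.2 of [1] gives error $O(\epsilon)$ at every cache. We gain an order by measuring mismatch at the actual queries rather than at net points, and by requiring accuracy only at stable caches.

## 4 Offline Learning with Unknown Parameters

Minimizing $\mathcal L$ is NP-hard [1], so our basic routine has two modes.

- **Exact mode** uses exhaustive search, which takes polynomial time for fixed $k$. Here we set $\alpha=1$ and $\beta=4$.
- **Oracle mode** takes polynomial time, apart from one call to an $\alpha$-approximation oracle for $\min_{M\in\mathcal S^k}\sum_i\min\{y_i,\phi_M(x_i)\}$ on finite inputs. Here we set $\beta=6$. For linear $\phi$ this is $k$-median with penalties, which has a constant-factor algorithm [6].

**Algorithm 1** `Stable-Cache`$(\epsilon,\delta)$, for $\epsilon\le1$ and $\delta\le1/2$

1. **Parameters.** Let $\iota=\log(2/(\epsilon\delta))$. Let $2^J$ and $m$ be the least powers of two exceeding $\iota\epsilon^{-2}$ and $Kk\iota^2\epsilon^{-4}$, respectively. Set $\ell_0=0$ in exact mode and $\ell_0=J$ in oracle mode.
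2. **Net.** Let $\mathcal S$ be a maximal $\epsilon$-separated subset of the first $K\iota\epsilon^{-p}$ queries. Call its Voronoi regions *cells*.
3. **Probes.** For $\ell=\ell_0,\dots,J$, take the next $m_\ell=m2^{\ell_0-\ell}$ queries as the probes $X_i$ of level $\ell$.
4. **Audits.** Each level-$\ell$ probe needs $2^\ell$ costs. Assign each subsequent query to the first unfinished probe in its cell, if there is one, and observe its cost. Let $Y_{i,j}$ be the mean of the first $2^j$ costs of probe $i$. Abort if the budget $n(\epsilon)$ of Lemma 4.1 runs out.
5. **Estimate.** For $M,M'\in\mathcal S^k$, let $y_i=\phi(\|X_i-u_j'\|)$, where $V_j$ is the Voronoi region of $M$ containing $X_i$. Set $\widehat{\mathcal L}(M)=\widehat G(M,M)$, where
$$\widehat G(M,M')=\sum_{\ell=\ell_0}^J\frac1{m_\ell}\sum_{i\text{ of level }\ell}\Big[\min\{Y_{i,\ell},y_i\}-\mathbf 1\{\ell>\ell_0\}\min\{Y_{i,\ell-1},y_i\}\Big].$$
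6. **Optimize.** In exact mode, return a minimizer of $\widehat{\mathcal L}$ over $\mathcal S^k$. In oracle mode, start from the oracle's solution $M$ for $\widehat{\mathcal L}$. While some $M'\in\mathcal S^k$ has $\widehat G(M,M')<\widehat{\mathcal L}(M)-\epsilon^2$, replace $M$ by $M'$. Return the final $M$.

In oracle mode, $\widehat G(M,\cdot)$ can be minimized one coordinate at a time, and $\widehat{\mathcal L}(M')\le\widehat G(M,M')$. The loop therefore ends within $\epsilon^{-2}$ iterations. Its purpose is to *create a margin*, which an arbitrary $\alpha$-approximate cache may lack.

**Lemma 4.1 (Guarantee for Algorithm 1).** *Algorithm 1 observes $\tilde O(k\epsilon^{-\beta})$ costs. With a budget of $n(\epsilon)=\tilde O(\epsilon^{-p-2}+k\epsilon^{-\beta})$ queries, the following hold with probability at least $1-\delta$. The algorithm does not abort. Every cell has diameter at most $4\epsilon$ and mass $\gtrsim\epsilon^p$. The output $\hat M$ satisfies (1) and*
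$$\mathcal L(\hat M)\le\alpha\mathcal L^*+O(\alpha\Lambda\epsilon^2).$$

Thus exact mode reaches suboptimality $\Delta$ with $\tilde O(k\Lambda^2/\Delta^2)$ cost observations, in every dimension.

**Logged Data.** We are given $n$ logged queries. Conditionally on the past and on $(x_t,C_t)$, the cost $C_t$ was recorded with a logged probability $\nu_t\ge\nu>0$.

We keep each recorded pair with probability $\nu/\nu_t$. We run Algorithm 1 on the first $\lfloor\nu n/4\rfloor$ kept pairs, with the smallest $\epsilon$ that this budget allows. On the next $\lfloor\nu n/4\rfloor$ kept pairs we compute the mean cost $\hat c$ in each cell, and we route by $\hat R=\{\hat c\le\phi_{\hat M}\}$.

**Theorem 4.2 (Suboptimality Gap).** *With probability at least $1-\delta$,*
$$\mathcal L(\hat M,\hat R)-\alpha\mathcal L^*\le\alpha\Lambda\cdot\tilde O\Big(\underbrace{(\nu n)^{-2/(p+2)}}_{\text{Resolution}}+\underbrace{(k/(\nu n))^{2/\beta}}_{\text{Selection}}\Big).$$

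For fixed $k$, the first term dominates when $p\ge2$ in exact mode and when $p\ge4$ in oracle mode. It cannot be improved, even for the more lenient criterion of [1], which grants the learner a perfect router.

**Theorem 4.3 (Offline Lower Bound).** *Let $\mathcal X$ be convex, $k=1$, $L\ge4L_\phi$, and $\underline c$ sufficiently small. There is a known $\mu$, with density bounded above and below, such that for large $n$ every cache $\hat M$ computed from $n$ fully observed pairs satisfies*
$$\sup_c\ \big(\mathbb E\,\mathcal L(\hat M)-\mathcal L^*\big)\gtrsim n^{-2/(p+2)}/\log^2n .$$
*The supremum is over Bernoulli costs satisfying Assumption 1.*

## 5 Online Adaptive Learning

### 5.1 Online Learning Setup

Before round $t$, the system chooses a cache $M_t$ from earlier queries. It then sees $x_t$. It either calls the LLM, incurring $\mathrm{loss}_t=c(x_t)$ and observing $C_t$, or uses the cache, incurring $\mathrm{loss}_t=\phi_{M_t}(x_t)$ and observing nothing. Each inserted entry must be fetched from the LLM. As in [2], we define
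$$\mathrm{Reg}_\alpha(T)=\mathbb E\sum_{t=1}^T\Big[\mathrm{loss}_t+\sum_{u\in M_t\setminus M_{t-1}}c(u)\Big]-\alpha T\mathcal L^* .$$
This upper-bounds the regret of [1], which does not charge for routing errors and compares with the best cache of observed queries.

### 5.2 Algorithm Design of `Stable-LCB`

Assume $k\le T$ and $T\ge4$. Set
$$\epsilon_*=\max\big\{T^{-\frac1{p+2}},(k/T)^{\frac1{\beta+2}}\big\},\qquad\epsilon_s=\epsilon_*^{\,1-2^{-s}},\qquad s^*=\lceil\log_2\log_2T\rceil .$$

**Algorithm 2** `Stable-LCB`: run stages $s=0,\dots,s^*$ until round $T$

1. **Learn.** A stage $s<s^*$ lasts $n(\epsilon_{s+1})$ rounds. It runs `Stable-Cache`$(\epsilon_{s+1},T^{-2})$ on its queries and sends the audited ones to the LLM. The resulting cache and cells are used in stage $s+1$. Stage $s^*$ lasts until the end.
2. **Serve.** In stage 0, and after any abort, send every query to the LLM. Otherwise, let $M$ be the current cache and $x$ an unaudited query. Let $N$ be the number of unaudited calls made in the cell of $x$ during this stage, and let $\hat c$ be their mean cost. Call the LLM if $N=0$ or
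$$\hat c-\sqrt{2\log T/N}-4L\epsilon_s\le\phi_M(x),$$
and use the cache otherwise.

**Handling Reverse Feedback.** Cache hits hide the costs needed to evaluate other caches. Forcing enough calls to learn $c$ in every cell would cost about $\epsilon^{-p-2}$, which is linear in $T$ at the target resolution. Audits cost only $\tilde O(k\epsilon^{-\beta})$. The router needs full accuracy only in nearly tied cells, where exploration is cheap, and by (1) there are few such cells.

### 5.3 Theoretical Results for `Stable-LCB`

**Theorem 5.1 (Regret of `Stable-LCB`).** *Algorithm 2 changes its cache at most $\lceil\log_2\log_2T\rceil$ times, and*
$$\mathrm{Reg}_\alpha(T)\le\alpha\Lambda\cdot\tilde O\Big(\underbrace{T^{p/(p+2)}}_{\text{Resolution}}+\underbrace{k^{2/(\beta+2)}\,T^{\beta/(\beta+2)}}_{\text{Audits}}\Big).$$

The audit term is $k^{1/3}T^{2/3}$ in exact mode and $k^{1/4}T^{3/4}$ in oracle mode. For fixed $k$, it is dominated when $p\ge4$ and $p\ge6$, respectively.

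**Theorem 5.2 (Online Lower Bounds).** *Let $\mathcal X$ be connected and satisfy Assumption 2, and let $\mathrm{vol}$ be its normalized volume. Fix $k$, $\phi$ and $L>0$. Let $\underline c$ be sufficiently small and $T$ sufficiently large. The following bounds hold for every algorithm, in the worst case over Bernoulli costs satisfying Assumption 1. They hold even if each $C_t$ is revealed after round $t$, each fetch reveals a fresh cost sample, and any point of $\mathcal X$ may be cached.*

*(a) If $\mu=\mathrm{vol}$, then $\mathrm{Reg}_1(T)\gtrsim T\,(T\log T)^{-2/(p+2)}$.*

*(b) If $\mu=\mathrm{vol}$, $L\ge2L_\phi$, and the cache is frozen at any nonempty $M$, then the regret relative to $T\mathcal L(M)$ is $\gtrsim T\,(T\log T)^{-1/(p+2)}$.*

*(c) If $k=1$, $\phi(r)=\zeta r$, $L\ge2\zeta$, and $\mu$ is a mixture of $\mathrm{vol}$ and a sufficiently heavy atom, then $\mathrm{Reg}_1(T)\gtrsim T\,(T\log T)^{-1/(p+2)}$.*

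**Discussion.** Part (a) matches Theorem 5.1 for $p\ge4$. In that range, reverse feedback and rare switching cost at most logarithmic factors. Part (b) shows that the gain comes from the freedom to choose the cache, although this freedom also strengthens the benchmark. Part (c) shows that the condition $\Lambda<\infty$ cannot be dropped.

## 6 Conclusion

Optimizing a semantic cache moves it away from the configurations where routing is statistically hard. This doubles the learning exponent, and the doubled exponent is optimal for Lipschitz costs.

Our cost class is larger than that of [1]. In exchange, we use a smooth mismatch, a regular query space, finite $\Lambda$, bounded costs and, offline, logged propensities. We leave open the online rate for $p\in\{2,3\}$, the optimal dependence on $k$, and sharp rates for smoother costs.

## A Appendix

### A.1 Proofs for Section 3

**Geometry.** Let $T_u$ be the tangent space at $u$. In the convex case, let it be the direction space of the affine hull of $\mathcal X$. We use two facts.

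- **(G1)** For all $x,u\in\mathcal X$, $\operatorname{dist}(x-u,T_u)\le\|x-u\|^2/(2\tau)$.
- **(G2)** For each $w\in T_u$ there is $u^w\in\mathcal X$ with $\|x-u^w\|\le\|x-u-w\|+\|w\|^2/(2\tau)$ for all $x\in\mathcal X$.

For convex $\mathcal X$, (G1) is trivial, and $u^w$ is the projection of $u+w$ onto $\mathcal X$. For a manifold, (G1) is [8, Theorem 4.18]. For (G2) take $u^w=\exp_u(w)$. Unit-speed geodesics have acceleration at most $1/\tau$ [15, Proposition 6.1], so $\|u^w-u-w\|\le\|w\|^2/(2\tau)$.

**A Quadratic Upper Bound.** For $r=\|x-u\|$, put
$$\gamma_u(x)=\phi'(r)\frac{u-x}r,\qquad\lambda_u(x)=1+\frac{\phi'(0)}r .$$
At $r=0$ put $\gamma_u=0$ and $\lambda_u=1$. The bounds below then remain valid if $\phi'(0)=0$. If $\phi'(0)>0$, this case has probability zero by Assumption 3.

Let $\|w\|\le1+\operatorname{diam}\mathcal X$ and $r'=\|x-u-w\|$. We have
$$|r'-r|\le\|w\|,\qquad r'-r\le\frac{r'^2-r^2}{2r}=\frac{2\langle u-x,w\rangle+\|w\|^2}{2r},\qquad\frac{\phi'(r)}r\lesssim\lambda_u(x).$$
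Taylor's theorem therefore gives
$$\phi(\|x-u-w\|)\le\phi(r)+\langle\gamma_u(x),w\rangle+K\lambda_u(x)\|w\|^2. \tag{2}$$
By (G2), after enlarging $K$, every $w\in T_u$ with $\|w\|\le1$ satisfies
$$\phi(\|x-u^w\|)\le\phi(r)+\langle\gamma_u(x),w\rangle+K\lambda_u(x)\|w\|^2. \tag{3}$$

**Proof of Theorem 3.1.** Let $E$ be the event in the statement. It suffices to treat $\Delta$ below a constant $\Delta_0$. Choose $\Delta_0\le\underline c/4$, with $1+\Delta_0<\phi(2\tau)$ in the manifold case.

*Step 1: Nearly tied queries respond to moves.* On $E\cap\{X\in V_j\}$, the distance $r=\|X-u_j\|$ satisfies $\underline c/4\le\phi(r)\le1+\Delta_0$ and $r\le\operatorname{diam}\mathcal X$. So $r$ lies in a fixed compact subinterval of $(0,2\tau)$. By (G1), the projection of $\gamma_{u_j}(X)$ onto $T_{u_j}$ has norm at least
$$\phi'(r)\sqrt{1-r^2/(4\tau^2)}\ge\kappa$$
for a constant $\kappa>0$. Decrease $\Delta_0$ so that $4\Delta_0\sqrt p\le\kappa$.

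*Step 2: Move in two opposite directions.* Let $e_{j,1},\dots,e_{j,p}$ be an orthonormal basis of $T_{u_j}$. Let $\sigma_1,\dots,\sigma_p$ be independent uniform signs, and set
$$w_j=\frac{4\Delta}\kappa\sum_i\sigma_ie_{j,i},\qquad M^\pm=(u_j^{\pm w_j})_{j\le k}.$$
Then $\|w_j\|^2=16p\Delta^2/\kappa^2\le1$. Write $g=Y-\phi_M(X)$, and $y=\langle\gamma_{u_j}(X),w_j\rangle$ on $\{X\in V_j\}$. All real $g,y$ satisfy
$$\min\{g,y\}+\min\{g,-y\}=2\min\{g,0\}-(|y|-|g|)_+ .$$
Combining this identity with (3) gives, for each choice of signs,
$$G_Y(M,M^+)+G_Y(M,M^-)\le2\mathcal L_Y(M)-\mathbb E(|y|-|g|)_++32Kp\Lambda\Delta^2/\kappa^2 .$$
By stability, the left side is at least $2\mathcal L_Y(M)-2\eta$.

*Step 3: Average over the signs.* Khintchine's inequality states that $\mathbb E_\sigma|\sum_i\sigma_ia_i|\ge\|a\|_2/2$. With Step 1, it gives $\mathbb E_\sigma|y|\ge2\Delta$ on $E$. Hence $\mathbb E_\sigma(|y|-|g|)_+\ge\Delta$ on $E$, and
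$$\Delta\Pr(E)\le2\eta+32Kp\Lambda\Delta^2/\kappa^2.\qquad\square$$

**Proof of Lemma 3.2.** Write $G_Y(M,M')=\sum_jF_j(u'_j)$, and let $v_j$ minimize $F_j$ over $\mathcal X$. Define
$$H_j=\{X\in V_j,\ \phi(\|X-v_j\|)<Y\},\quad\Gamma_j=\mathbb E[\gamma_{v_j}(X)\mathbf 1_{H_j}],\quad\Lambda_j=\mathbb E[\lambda_{v_j}(X)\mathbf 1\{X\in V_j\}].$$
Then $\sum_j\Lambda_j\le\Lambda$ and $\|\Gamma_j\|\le L_\phi\Lambda_j$. For every $v\in\mathcal X$,
$$0\le F_j(v)-F_j(v_j)\le\mathbb E\big[(\phi(\|X-v\|)-\phi(\|X-v_j\|))\mathbf 1_{H_j}\big].$$

Taking $v=v_j^w$ and using (3) gives $0\le\langle\Gamma_j,w\rangle+K\Lambda_j\|w\|^2$ for all small $w\in T_{v_j}$. Hence $\Gamma_j\perp T_{v_j}$.

Now take $v\in\mathcal S$ within $2\epsilon$ of $v_j$. By (2) and (G1),
$$F_j(v)-F_j(v_j)\le2\|\Gamma_j\|\epsilon^2/\tau+4K\Lambda_j\epsilon^2 .$$
Summing over $j$ proves the first claim. For the second, take $M$ optimal and use $\mathcal L(M')\le G_{c(X)}(M,M')$. $\square$

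**Proof of Lemma 3.3.** Let $\Delta_1=(4L+4L_\phi+1)\epsilon$, which exceeds the oscillation of $g_M$ on any cell. We may assume $\Delta_1\le\underline c/2$, since otherwise $\epsilon\gtrsim1$ and both claims are trivial.

If $M$ is stable for $c(X)$, then (1) is immediate from Theorem 3.1. If $M$ is stable for $Y$, then for $\Delta\ge\epsilon$ the same theorem gives
$$\mu(|g_M|\le\Delta)\le\Pr\big(|Y-\phi_M(X)|\le\Delta+\Delta_1,\ Y\ge\underline c/2\big)+\epsilon^2\lesssim\Lambda\Delta .$$

Next, let $U$ be the union of the cells on which $g_M\le0$ throughout, and put
$$\Xi=\min\{Y,\phi_M(X)\}-\min\{c(X),\phi_M(X)\}-(Y-c(X))\mathbf 1\{X\in U\}.$$
The last term has mean zero, so $\mathbb E\,\Xi=\mathcal L_Y(M)-\mathcal L(M)$. The difference of the minima lies between $0$ and $Y-c(X)$, so $|\Xi|\le|Y-c(X)|$.

Suppose that $|Y-c(X)|\le\Delta_1<|g_M(X)|$. Then $Y$ and $c(X)$ lie on the same side of $\phi_M(X)$, and $X\in U$ exactly when $g_M(X)<0$. Thus $\Xi=0$. It follows that
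$$|\mathbb E\,\Xi|\le\Delta_1\,\mu(|g_M|\le\Delta_1)+\epsilon^2\lesssim\Lambda\epsilon^2.\qquad\square$$

### A.2 Proofs for `Stable-Cache` and `Stable-LCB`

**Proof of Lemma 4.1.** We allow failure probability $\delta/3$ in each of Steps 1–3.

*Step 1: The net.* By Assumption 3 and a packing argument, $\mathcal X$ is covered by $O(\epsilon^{-p})$ balls of radius $\epsilon/2$, each of mass $\gtrsim\epsilon^p$. With the stated probability, the first $K\iota\epsilon^{-p}$ queries hit all of them. Every point is then within $2\epsilon$ of $\mathcal S$, so cells have diameter at most $4\epsilon$. The cell of $z\in\mathcal S$ contains $\mathcal X\cap B(z,\epsilon/3)$. Hence it has mass $\gtrsim\epsilon^p$, and $|\mathcal S|\lesssim\epsilon^{-p}$. Condition on such an $\mathcal S$.

*Step 2: The audits finish.* The probes need $Q=(J-\ell_0+1)m2^{\ell_0}=\tilde O(k\epsilon^{-\beta})$ costs in total. The demand in a cell $Z$ is a sum of independent variables in $[0,2^J]$ with total mean $Q\mu(Z)$. By Chernoff and union bounds, it is $O(Q\mu(Z)+2^J\iota)$ for all $Z$. Likewise, $n'\ge K\iota\epsilon^{-p}$ further queries supply at least $n'\mu(Z)/2$ to every $Z$. So $n'=O(Q+\iota^2\epsilon^{-p-2})$ suffices, and this defines $n(\epsilon)$.

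*Step 3: Concentration.* Define $\widehat G$ on an infinite stream, ignoring the budget. The pairs that fall in different cells form independent i.i.d. sequences. Hence the probes, together with their costs, are independent. Given $X_i$, the costs of probe $i$ are i.i.d. with the law of $C_t$ conditioned on $x_t$ lying in the cell of $X_i$.

Let $Y$ be the mean of $2^J$ such costs for a probe $X$. It satisfies the first hypothesis of Lemma 3.3 by construction. It satisfies the second because $c$ oscillates by at most $4L\epsilon$ on a cell, and Hoeffding's inequality bounds the probability of a further deviation $\epsilon$ by $2e^{-2\iota}\le\epsilon^2$.

The expectations of the levels telescope, so $\mathbb E\,\widehat G(M,M')=G_Y(M,M')$. Level $\ell_0$ is an average of $m$ variables in $[0,1]$. Levels $\ell>\ell_0$ occur only when $\ell_0=0$. A summand at such a level is at most $|Y_{i,\ell}-Y_{i,\ell-1}|$ in absolute value. By Hoeffding's inequality, the centered summand is therefore sub-Gaussian with variance proxy $O(2^{-\ell})$.

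Each level thus contributes variance proxy $O(1/m)$, for a total of $O(\iota/m)$. A union bound over $|\mathcal S|^{2k}=e^{O(k\iota)}$ pairs gives
$$|\widehat G(M,M')-G_Y(M,M')|\le\epsilon^2\quad\text{for all }M,M'\in\mathcal S^k. \tag{4}$$

*Step 4: Stability.* We claim that $G_Y(\hat M,M')\ge\mathcal L_Y(\hat M)-3\epsilon^2$ for all $M'\in\mathcal S^k$. In oracle mode this follows from the stopping rule and (4). In exact mode it follows from $G_Y(\hat M,M')\ge\mathcal L_Y(M')$, the optimality of $\hat M$ for $\widehat{\mathcal L}$, and (4). By Lemma 3.2, $\hat M$ is $O(\Lambda\epsilon^2)$-stable for $Y$. Lemma 3.3 then gives (1).

*Step 5: Loss.* Let $M^\circ$ minimize $\mathcal L$ over $\mathcal S^k$. By Lemma 3.2 it is $O(\Lambda\epsilon^2)$-optimal, and hence $O(\Lambda\epsilon^2)$-stable for $c(X)$. Applying Lemma 3.3 and (4) to both $\hat M$ and $M^\circ$,
$$\mathcal L(\hat M)\le\widehat{\mathcal L}(\hat M)+O(\Lambda\epsilon^2)\le\alpha\widehat{\mathcal L}(M^\circ)+O(\Lambda\epsilon^2)\le\alpha\mathcal L^*+O(\alpha\Lambda\epsilon^2).\qquad\square$$

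**Proof of Theorem 4.2.** Given the past and $(x_t,C_t)$, pair $t$ is kept with probability exactly $\nu$. The kept pairs are therefore i.i.d. with the original law, and their number is binomial.

If no $\epsilon\le1$ fits the budget, the claimed bound exceeds 1 and the empty cache suffices. Otherwise, at least $\nu n/2$ pairs are kept with probability $1-\delta$, and
$$\epsilon^2=\tilde O\big((\nu n)^{-2/(p+2)}+(k/(\nu n))^{2/\beta}\big).$$

By Chernoff and Hoeffding bounds, with probability $1-O(\delta)$ every cell receives at least $K\iota\epsilon^{-2}$ pairs of the second batch, and $|\hat c-c|\le(4L+1)\epsilon$ everywhere. A query is then misrouted only if $|g_{\hat M}|\le(4L+1)\epsilon$. By (1),
$$\mathcal L(\hat M,\hat R)-\mathcal L(\hat M)\lesssim\Lambda\epsilon^2.$$
Combine this with Lemma 4.1 and rescale $\delta$. $\square$

**Proof of Theorem 5.1.** The cache is used only when $\phi_M(x)<1$, so every round has loss at most 1.

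All runs of Algorithm 1 succeed with probability at least $1-s^*/T^2$. The noises $C_t-c(x_t)$ of successive unaudited calls in a cell form a martingale difference sequence. By the Azuma–Hoeffding inequality, the mean of the first $N$ exceeds $\sqrt{2\log T/N}$ in absolute value with probability at most $2T^{-4}$. After a union bound over stages, cells and $N$, all these failures contribute $O(1)$ to the regret. Outside them, every decision with $N\ge1$ has
$$|\hat c-c(x)|\le\omega:=\sqrt{2\log T/N}+4L\epsilon_s .$$

*Step 1: Routing errors.* Fix a stage $s\ge1$ with cache $M$ and length $n_s$. The router uses the cache only if $c(x)>\phi_M(x)$, which is the correct choice. It calls the LLM only if $N=0$ or $g_M(x)\le2\omega$.

Put $\Delta_2=(16L+4L_\phi+1)\epsilon_s$. By (1), the calls with $0<g_M\le\Delta_2$ have expected excess loss $O(\Lambda n_s\epsilon_s^2)$.

Now consider the calls with $g_M\in(\Delta,2\Delta]$, where $\Delta=2^i\Delta_2\le1$. Each requires $N<32\log T/\Delta^2$, so their excess loss is $O(\log T/\Delta)$ per cell. Any cell containing such a query lies inside $\{|g_M|\le3\Delta\}$ and has mass $\gtrsim\epsilon_s^p$. By (1), there are $O(\Lambda\Delta\epsilon_s^{-p})$ such cells. Summing over the $O(\log T)$ values of $i$ gives $O(\Lambda\epsilon_s^{-p}\log^2T)$.

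*Step 2: Regret of a stage.* Add the suboptimality of the cache from Lemma 4.1, at most 1 per audit, and at most $k$ for fetching. Since every $\epsilon_s\ge\epsilon_*$, the regret of stage $s$ is
$$\tilde O\big(\alpha\Lambda n_s\epsilon_s^2+\Lambda\epsilon_*^{-p}+k\epsilon_*^{-\beta}\big).$$
This also holds for $s=0$, because $\epsilon_0=1$. By the choice of $\epsilon_*$, both $\epsilon_*^{-p}$ and $k\epsilon_*^{-\beta}$ are at most $T\epsilon_*^2$.

*Step 3: The schedule.* Since $p+2\ge4$ and $\beta\ge4$, we have $n(\epsilon)=\tilde O(T(\epsilon_*/\epsilon)^4)$ for $\epsilon\ge\epsilon_*$. The identity $\epsilon_{s+1}^2=\epsilon_*\epsilon_s$ then gives $n_s\epsilon_s^2=\tilde O(T\epsilon_*^2)$ for $s<s^*$. In the last stage, $\epsilon_{s^*}\le2\epsilon_*$ because $1/\epsilon_*\le T$. The total regret is $\tilde O(\alpha\Lambda T\epsilon_*^2)$, as claimed. $\square$

### A.3 Proofs of the Lower Bounds

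**Proof of Theorem 4.3.** We build two competing caches and hide their difference in a small nearly tied region. Identify $\mathcal X$ with a convex body in $\mathbb R^p$. Minimizing $\mathcal L$ amounts to maximizing the savings
$$\Psi_c(u)=\int\big(c(x)-\phi(\|x-u\|)\big)_+\,d\mu(x).$$
We may assume that the learner's cache is nonempty.

*Step 1: Two optimal caches.* Choose $r_0$ with $\phi(r_0)\le1/2$, and points $u_\pm$ such that the balls $B(u_\pm,3r_0)$ are disjoint and contained in $\mathcal X$. Assume $\underline c\le\phi(r_0)/2$. Let $\mu$ have density proportional to $1+\sum_\pm\mathbf 1_{B(u_\pm,r_0/2)}$.

For the constant cost $\phi(r_0)$, the savings $\Psi_0(u)$ are proportional to
$$\int_{\mathcal X}\psi(x-u)\,dx+\sum_\pm\int_{B(u_\pm,r_0/2)}\psi(x-u)\,dx,\qquad\psi(z)=(\phi(r_0)-\phi(\|z\|))_+ .$$
The first term is maximal at $u_\pm$, and at most one of the other two is nonzero. Each of those two is uniquely maximized at the center of its ball, because $\psi$ is strictly radially decreasing on its support. By the divergence theorem, it is $C^2$ near that center, where its Hessian is
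$$-\phi'(r_0/2)\int_{\partial B}\mathbf n\mathbf n^\top dS\prec0.$$
Here $\mathbf n$ is the outward unit normal of the ball. By compactness, for some constant $b>0$,
$$\Psi_0(u)\le\Psi_0(u_+)-b\min_\pm\|u-u_\pm\|^2,\qquad\Psi_0(u_+)=\Psi_0(u_-). \tag{5}$$

*Step 2: Nearly tied regions.* Let $h=n^{-1/(p+2)}$ and $q=2\lceil\log n\rceil$. Define $\rho$ by $\rho^p=\eta_0h/q$, for a small constant $\eta_0$. Since $p\ge2$, we have $\rho\to0$ and $\rho/h\to\infty$.

Let $y_\pm=u_\pm+r_0e_1$, and define
$$\bar c(x)=\phi(r_0)+\sum_\pm\min\big\{1,(2-\|x-y_\pm\|/\rho)_+\big\}\big(\phi(\|x-u_\pm\|)-\phi(r_0)\big).$$
This function is $3L_\phi$-Lipschitz and equals $\phi(\|x-u_\pm\|)$ on $B(y_\pm,\rho)$.

Pack $N\asymp(\rho/h)^p$ disjoint balls $B(z_i,h)$, $i\in I_\pm$, into each $B(y_\pm,\rho)$. For amplitudes $\xi_i\in[-1,1]$, set
$$c(x)=\bar c(x)+L_\phi\sum_i\xi_i(h-\|x-z_i\|)_+ .$$
For large $n$, this cost satisfies Assumption 1 and is at most $3/4$. The neighborhoods of $u_+$ and $u_-$ are translates of each other under $\bar c$. So, for a constant $b'>0$,
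$$\Psi_c(u_+)-\Psi_c(u_-)=b'h^{p+1}\Big(\sum_{i\in I_+}(\xi_i)_+-\sum_{i\in I_-}(\xi_i)_+\Big). \tag{6}$$

The cost differs from $\phi(r_0)$ on mass $O(\rho^p)$, so $\Psi_c-\Psi_0$ is $O(\rho^p)$-Lipschitz. By (5), every $u$ at least as close to $u_-$ as to $u_+$ satisfies
$$\Psi_c(u)\le\Psi_c(u_-)+O(\rho^{2p}), \tag{7}$$
and symmetrically for $u_+$.

*Step 3: Priors.* By [4, Lemma 1] and the estimate stated after it, there are symmetric probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose first $q$ moments agree and for which $\int|\xi|\,d\pi_1-\int|\xi|\,d\pi_0\gtrsim1/q$. By symmetry, the same bound holds with $(\xi)_+$ in place of $|\xi|$.

Under hypothesis $H_\pm$, draw the amplitudes independently, from $\pi_1$ on $I_\pm$ and from $\pi_0$ on $I_\mp$. We have $N/q^2\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$ the difference (6) has sign $\pm$ and size
$$\gtrsim\rho^ph/q=\eta_0h^2/q^2.$$
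The error in (7) is $O(\eta_0^2h^2/q^2)$. For small $\eta_0$, any cache on the wrong side therefore has suboptimality $\gtrsim h^2/q^2$.

*Step 4: The hypotheses are indistinguishable.* The queries have the same law under both hypotheses. With probability $1-o(1)$, each ball $B(z_i,h)$ contains $O(nh^p)=O(h^{-2})$ of them. Condition on such queries.

Relative to $\xi_i=0$, the costs in ball $i$ have likelihood ratio $\prod_t(1+\xi_iU_t)$, where
$$U_t=L_\phi(h-\|x_t-z_i\|)_+\,\frac{C_t-\bar c(x_t)}{\bar c(x_t)(1-\bar c(x_t))}.$$
Under $\xi_i=0$, the $U_t$ are independent and centered, with total variance at most a constant $K$.

Expand the product as $\sum_j\xi_i^jE_j$, where $E_j$ is the $j$-th elementary symmetric polynomial in the $U_t$. The $E_j$ are orthogonal, and $\mathbb E[E_j^2]\le K^j/j!$. The terms with $j\le q$ agree under the two priors. The two mixtures therefore have total variation distance at most
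$$\Big(\sum_{j>q}K^j/j!\Big)^{1/2}=o(1/n).$$

Summing over the $2N\le n$ balls, the data laws under $H_+$ and $H_-$ are at distance $o(1)$. Averaged over the two hypotheses, the learner picks the wrong side with probability at least $1/2-o(1)$. Step 3 completes the proof. $\square$

**Proof of Theorem 5.2.** The measure $\mathrm{vol}$ satisfies $r^p\lesssim\mathrm{vol}(B(x,r))\le c_1r^p$ for $x\in\mathcal X$ and $r\le1$. Choose $r_0\le1/2$ with $kc_1(2r_0)^p\le1/2$ and $\phi(r_0)\le1/2$. Assume $\underline c\le\phi(r_0/2)/2$.

We treat all three parts with $\mu=(1-\theta)\,\mathrm{vol}+\theta\delta_u$, where $\theta=0$ in (a) and (b). For a small constant $\eta_0$, define $h$ and $N_0$ by
$$N_0=\frac{\eta_0}{h^2\log T}=4Tc_1(4h)^p,\qquad\text{so that}\quad h\asymp(T\log T)^{-1/(p+2)} .$$

*Step 1: The prior.* Let $\bar c$ be an $L/2$-Lipschitz function with values in $[2\underline c,1/2]$, to be chosen later. Let $\mathcal Z$ be a maximal $h$-separated subset of $\mathcal X$. Every $x$ has at least one point of $\mathcal Z$ within distance $h$, and at most $\chi=O(1)$ within distance $2h$.

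With $a=L/(4\chi)$ and independent uniform signs $\sigma_z$, put
$$c_\sigma(x)=\bar c(x)+a\sum_{z\in\mathcal Z}\sigma_z(2h-\|x-z\|)_+ .$$
For large $T$, this cost is $L$-Lipschitz with values in $[\underline c,3/4]$.

Let $\sigma^{x,\pm}$ be $\sigma$ with all signs within $2h$ of $x$ set to $\pm1$. Then $\pm(c_{\sigma^{x,\pm}}(x)-\bar c(x))\ge ah$. This change affects the cost only on $B(x,4h)$, and by at most $Lh$. For every $f\ge0$,
$$\mathbb E_\sigma f(\sigma)\ge2^{-\chi}\,\mathbb E_\sigma\big[f(\sigma^{x,+})+f(\sigma^{x,-})\big]. \tag{8}$$

*Step 2: Change of measure.* Let $P_\sigma$ be the law of the interaction. Let $N(x)$ count all cost observations in $B(x,4h)$, including those from fetches.

The log-likelihood ratio of $P_\sigma$ to $P_{\sigma^{x,\pm}}$ has one term for each such observation. Each term is $O(h)$ and has conditional mean $O(h^2)$. For small $\eta_0$, Azuma's maximal inequality shows that the first $N_0$ partial sums all stay below 1 with probability at least $1-1/T$. Hence every event $A$ satisfies
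$$P_{\sigma^{x,\pm}}(A)\ge e^{-1}\big(P_\sigma(A)-b_\sigma(x)\big),\qquad b_\sigma(x):=1/T+P_\sigma(N(x)>N_0). \tag{9}$$

Let $F$ be the expected number of fetches under the prior. For $x\notin B(u,4h)$, arrivals contribute more than $N_0/2$ to $N(x)$ with probability at most $e^{-N_0/12}\le1/T$. Each fetch is counted in $N(x)$ for a set of $x$ of volume at most $c_1(4h)^p=N_0/(4T)$. Markov's inequality and $p\ge2$ now give
$$\mathbb E_\sigma\int b_\sigma\,d\mathrm{vol}\lesssim h^2+F/T .$$

*Step 3: Routing errors near ties.* Including the algorithm's random seed in the history, both $M_t$ and the set $R_t$ sent to the LLM are determined before $x_t$ arrives. Let
$$W_t=\{x:|\phi_{M_t}(x)-\bar c(x)|\le ah/2\}.$$
A query $x\in W_t\cap R_t$ has excess loss at least $ah/2$ under $\sigma^{x,+}$. The same holds for $x\in W_t\setminus R_t$ under $\sigma^{x,-}$.

Apply (8), then apply (9) to these two events, and integrate over $x$. For a constant $b>0$, the expected routing excess in round $t$ is at least
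$$bh\,\big(\mathbb E\,\mathrm{vol}(W_t)-O(h^2+F/T)\big). \tag{10}$$
The regret is the sum of three nonnegative parts: routing excess, cache suboptimality, and fetch costs of at least $\underline cF$. So we may assume $F\le Th^2$ in (a), and $F\le Th$ in (b) and (c).

*Step 4: Part (a).* Take $\bar c\equiv\phi(r_0)$. An empty cache has suboptimality $\gtrsim1$.

For a nonempty $M_t$, let $f$ be the function $2L_\phi(d(x,M_t)-r_0)/(ah)$ clipped to $[-1,1]$. Its gradient is $O(1/h)$ and vanishes outside $W_t$. By the choice of $r_0$, both $\{f=1\}$ and $\{f=-1\}$ have volume $\gtrsim1$. The $L^1$ Poincaré inequality, valid on convex bodies and on compact connected manifolds, gives
$$1\lesssim\min_{y\in\mathbb R}\int|f-y|\,d\mathrm{vol}\lesssim\int\|\nabla f\|\,d\mathrm{vol}\lesssim\mathrm{vol}(W_t)/h .$$
By (10), every round therefore contributes regret $\gtrsim h^2$.

*Step 5: Part (b).* Let $\bar c$ be $\phi_M$ clipped to $[\phi(r_0/2),\phi(r_0)]$. Then $W_t$ contains
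$$A_M=\{x:r_0/2\le d(x,M)\le r_0\}.$$
By connectedness, some point of $\mathcal X$ is at distance $3r_0/4$ from $M$, so $\mathrm{vol}(A_M)\gtrsim1$. By (10), every round contributes regret $\gtrsim h$.

*Step 6: Part (c).* Use $\bar c$ from Step 5 with $M=(u)$, and choose $\theta<1$ with $\theta\underline c>1-\theta$. An empty cache again has suboptimality $\gtrsim1$. If $M_t=(v)$ with $\zeta\|v-u\|\le ah/2$, then $W_t\supseteq A_{(u)}$. For every other $v$,
$$\mathcal L((v))-\mathcal L((u))\ge(\theta\underline c-1+\theta)\min\{1,\zeta\|v-u\|\}\gtrsim h .$$
Together with (10), this shows that every round contributes regret $\gtrsim h$. $\square$
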